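# Hidden Disparities Add Up: Minimax Rates for Category-Aware Fair Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many users are needed to learn a mixture of $L$ ranking policies that is fair to two user groups in each of $A$ item categories. Taturyan, Laclau and Clémençon (2026a) bound the constraint violation one category at a time. Let $p$ be the share of the smaller group. Their theorem guarantees a total violation of at most $\epsilon$ with about $A^2/(p\epsilon)^2$ users. We show that, at fixed confidence, the sample size that is necessary and sufficient for total violation and utility loss at most $\epsilon$ is of order
$$\frac1p\left(\frac{A}{\epsilon^2K^3}+\frac{A}{\epsilon K}+\frac{\log L}{\epsilon^2}\right),\qquad K=\log(e+A/L).$$
In particular, fewer users than categories can be enough. The same estimator sharpens the earlier stability, unfairness, deployment and utility bounds, and does not need strict feasibility.

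## 1 INTRODUCTION

A recommender can serve two groups equally well on average while serving them differently in every category of items. Taturyan, Laclau and Clémençon (2026a), henceforth TLC, address this with one constraint per category. Each constraint keeps the utility of its category near a target as the composition of the population varies. They fit a mixture of pretrained rankers by a second-order cone program (SOCP). Their main theorem shows that, with $n$ users, each constraint holds up to an error $\tilde O(1/(p\sqrt n))$ and a discretization term.

This error grows only logarithmically with $A$. However, the utilities of all categories sum to at most one, so the average category carries utility at most $1/A$. For a fine partition, a small error in each category says little about a union of categories, such as all managerial jobs. Controlling every union means controlling the sum of the errors, and the available bound on this sum is linear in $A$.

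Estimating all utilities in $\ell_1$ norm reduces the dependence to $\sqrt A$. We show that this is optimal when the dictionary is about as large as the number of categories, or larger. For smaller dictionaries, one can find a fair mixture with too few users to estimate its utilities.

**Contributions** First, we identify the total excess as the quantity that controls all unions of categories (Section 3). Second, we construct an estimator that reduces the simplex of mixtures to a finite list and screens the list with a polynomial test (Section 4). Third, we prove that it improves all four conclusions of TLC's theorem (Theorem 1). Finally, we prove a lower bound that matches its rate up to constants, jointly in $n$, $p$, $A$ and $L$, even for learners that may output any ranking policy (Theorem 2).

**Related Works** The model and the constraints are those of TLC, who build on the stability view of fairness of Taturyan et al. (2026b). That aggregate parity can conceal subgroup disparities goes back to Kearns et al. (2018). Widening empirical constraints so that the population optimum remains feasible is standard in fair classification (Woodworth et al., 2017; Agarwal et al., 2018). It is how we avoid strict feasibility.

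Our test uses unbiased estimates of polynomials, localized by a pilot sample. This method comes from the estimation of non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). For the $\ell_1$ distance between distributions it saves one logarithmic factor in sample size (Valiant and Valiant, 2011; Jiao et al., 2018). Ferreira Pinto Jr. and Harms (2025) test support size by using the growth of Chebyshev polynomials outside their interval of approximation, an idea that we also use. Canonne et al. (2022) and Kania et al. (2025) study testing with a tolerance measured in a norm.

Closest to our lower bound are the one-sided moment-matching priors of Juditsky and Nemirovski (2002). With them, Blanchard et al. (2018) obtain a lower bound for testing a Gaussian orthant in which the power $3/2$ of the logarithm already appears. Their upper bound has no logarithmic gain. These works estimate or test a single unknown vector. Here the learner must optimize over a continuum of mixtures, and the logarithmic gain depends on $A/L$. To our knowledge, the rate for this problem was not known.

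**Notation** We write $[k]=\{1,\dots,k\}$, $x_+=\max(x,0)$ and $\mathbf 1=(1,1)$. The set of mixture weights is the simplex $\Delta_L$. The letters $c,C$ denote positive absolute constants, and $T_k$ is the Chebyshev polynomial of the first kind of degree $k$.

## 2 BACKGROUND AND PRELIMINARIES

We recall the model of TLC.

### 2.1 Users, policies, utility

The catalogue $[m]$ is split into categories $\mathcal I_1,\dots,\mathcal I_A$. A user $Z=(X,G,Y)\sim\mathcal D$ has features $X$, a group $G\in\{0,1\}$ and a nonzero relevance vector $Y\in\{0,1\}^m$.

**Assumption 1.** Both groups have probability at least $p$, for a known $p\in(0,1/2]$.

A policy $P$ maps $x$ to a random ranking. Positions carry discounts $v_1\ge\dots\ge v_m\ge0$ that sum to one. The exposure $\rho_i(P;x)$ is the expected discount at the position of item $i$. The normalized utility in category $a$ is
$$\bar U_a(P;z)=\frac{1}{V(z)}\sum_{i\in\mathcal I_a}\rho_i(P;x)y_i,\qquad V(z)=\sum_{j\le\|y\|_1}v_j .$$
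Thus $\bar U_a\ge0$ and $\sum_a\bar U_a\le1$. Put
$$\mathcal U(P)=\mathbb E\sum_a\bar U_a(P;Z),\qquad \mu_{a,g}(P)=\mathbb E[\bar U_a(P;Z)\mid G=g],\qquad \mu_a=(\mu_{a,0},\mu_{a,1}).$$

### 2.2 Stability constraints

When group 1 has share $\xi$, category $a$ yields utility $\Phi_a(P;\xi)=(1-\xi)\mu_{a,0}+\xi\mu_{a,1}$. Its unfairness gap is $\gamma_a=\mu_{a,1}-\mu_{a,0}$. Let $\Xi$ be uniform on $[\underline\xi,1-\underline\xi]$, with variance $\sigma^2\in(0,1/12]$. For a target $t_a\in[0,1]$, define
$$\mathcal C^a(P)=\mathbb E_{\xi\sim\Xi}(\Phi_a(P;\xi)-t_a)^2 .$$

Fix a dictionary $P_1,\dots,P_L$. If it was trained on separate data, we condition on those data. For a mixture $P^\alpha=\sum_\ell\alpha_\ell P_\ell$ we write $\mathcal U(\alpha)$, $\mu_a(\alpha)$, and so on. Both $\mathcal U$ and $\mu_a$ are linear in $\alpha$. The population problem is
$$\alpha^\star\in\arg\max_{\alpha\in\Delta_L}\{\mathcal U(\alpha):\ \mathcal C^a(\alpha)\le r_a^2\ \text{ for all }a\}.\tag{$\mathcal P$}$$
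Here $r_a^2$ is TLC's budget $\delta_a$. Since $\mathcal C^a\le1$, we take $r_a\in[0,1]$. Their aggregate utility parity is the case $A=1$.

**Assumption 2.** Problem $(\mathcal P)$ has a feasible point.

## 3 TOTAL EXCESS AND UNIONS OF CATEGORIES

For $y\in\mathbb R^2$, let
$$\|y\|_\Xi^2=\mathbb E_\Xi\big((1-\xi)y_0+\xi y_1\big)^2=\Big(\frac{y_0+y_1}2\Big)^2+\sigma^2(y_1-y_0)^2 .\tag{1}$$
This defines a norm, with $\|y\|_\Xi\le\|y\|_\infty$ and $\sqrt{\mathcal C^a}=\|\mu_a-t_a\mathbf 1\|_\Xi$.

**Definition 1 (Excess and loss).** The excess in category $a$, the total excess and the loss of a policy are
$$\mathcal E_a(P)=\big(\sqrt{\mathcal C^a(P)}-r_a\big)_+,\qquad \mathcal E=\sum_a\mathcal E_a,\qquad \mathcal L(P)=\max\{\mathcal E(P),\ \mathcal U(\alpha^\star)-\mathcal U(P)\}.$$

**Proposition 1 (Unions).** For every policy, $\mathcal E=\max_{S\subseteq[A]}\sum_{a\in S}(\sqrt{\mathcal C^a}-r_a)$. Moreover, for all $a$ and all $\xi\in[0,1]$,
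$$|\gamma_a|\le\frac{\sqrt{\mathcal C^a}}{\sigma},\qquad |\Phi_a(\xi)-t_a|\le\sqrt{\mathcal C^a}\,\sqrt{1+(\xi-1/2)^2/\sigma^2}.$$

So $\mathcal E$ is the largest amount by which a set of categories exceeds its combined budget.

## 4 METHODOLOGY: SCREENED MIXTURES

We observe $n$ independent users and fix a failure probability $\eta\in(0,1)$. Set
$$s=\lfloor np/24\rfloor,\qquad H=L+\log(1/\eta),\qquad D=A/H,\qquad K=\log(e+D).$$
Let $D_0$ be a sufficiently large absolute constant. If a step below runs out of users or candidates, we return $P_1$.

### 4.1 A widened cone program

Let $\hat{\mathcal U}(\alpha)$ be the mean utility of the first $\lfloor n/2\rfloor$ users. Let $\hat\mu_{a,g}(\alpha)$ be the mean of $\bar U_a(P^\alpha;Z)$ over the first $s$ users of group $g$ in this half. Define
$$\beta=\frac{\log(32AL/\eta)}s,\qquad \varepsilon_a=2\sqrt{(t_a+r_a)\beta}+\beta,\qquad R=2\sqrt{\frac As}+2\sqrt{\frac{\log(8L/\eta)}s},$$
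$$\hat F=\{\alpha\in\Delta_L:\ \|\hat\mu_a(\alpha)-t_a\mathbf 1\|_\Xi\le r_a+\varepsilon_a\ \text{ for all }a\}.$$
By (1), there is no need to sample $\xi$.

If $D\le D_0$, we return a maximizer $\hat\alpha$ of $\hat{\mathcal U}$ over $\hat F$ subject to
$$\sum_a\big(\|\hat\mu_a(\alpha)-t_a\mathbf 1\|_\Xi-r_a\big)_+\le R.\tag{2}$$
This is a single SOCP. If $D>D_0$, we use the next two steps instead.

### 4.2 Listing candidates

A convex program on $\Delta_L$ is determined by at most $L$ of its constraints. We enumerate guesses for these constraints and for their estimation errors. Put $h=R/(AD)$. A guess consists of:

- a point $\alpha^\circ$ of a fixed $(1/D)$-net of $\Delta_L$ in $\ell_1$, of size at most $(3D)^L$;
- a set $S\subseteq[A]$ of size $L$;
- a vector $z\in(\mathbb Z^2)^S$ with $\|z\|_1\le AD$.

For each guess, consider the set
$$\{\alpha\in\hat F:\ \|\alpha-\alpha^\circ\|_1\le1/D,\ \ \|\hat\mu_a(\alpha)-hz_a-t_a\mathbf 1\|_\Xi\le r_a+h\ \text{ for }a\in S\}.$$
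If it is nonempty, add its lexicographic maximizer of $(\hat{\mathcal U}(\alpha),\alpha_1,\dots,\alpha_L)$ to a list $\mathcal N$.

### 4.3 Screening candidates

From the second half of the sample, take two disjoint batches of users per group, with independent $\mathrm{Poi}(s)$ sizes. Given $\alpha\in\mathcal N$, label each of these users independently with category $a$ with probability $\bar U_a(P^\alpha;Z)$, and leave the user unlabelled with the remaining probability. Let $N_a,N'_a\in\mathbb N^2$ be the counts of label $a$, by group, in the two batches. All these counts are independent Poisson variables, and $N_a$ and $N_a'$ both have mean $\lambda_a=s\mu_a(\alpha)$.

Let $d_a(y)=(\|y-st_a\mathbf 1\|_\Xi-sr_a)_+$, so that $d_a(\lambda_a)=s\mathcal E_a(\alpha)$. From the pilot counts $N'_a$, compute
$$M_a=\sqrt{K(\|N'_a\|_1+K)},\qquad w_a=\frac{10^6M_a}{K^2},\qquad \bar r_a=sr_a+w_a,\qquad k_a=\Big\lceil\sqrt{\bar r_a/w_a}\Big\rceil,$$
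and form the bivariate polynomial
$$q_a(y)=w_a\,T_{k_a}\!\Big(\frac{2\|y-st_a\mathbf 1\|_\Xi^2}{\bar r_a^2}-1\Big).$$
Let $\hat q_a$ be obtained from $q_a$ by replacing each power $y_g^j$ with the falling factorial $y_g(y_g-1)\cdots(y_g-j+1)$. With $B=D^{1/10}$, set
$$Q_a=\begin{cases}d_a(N'_a)&\text{if }d_a(N'_a)>6M_a,\\ \hat q_a(N_a)\text{ clipped to }[-Bw_a,Bw_a]&\text{otherwise.}\end{cases}$$
The candidate is accepted if
$$\sum_aQ_a\le5\Gamma,\qquad\text{where }\ \Gamma=10^6K^{-3/2}\sqrt{A(8s+AK)}.$$
We return the accepted candidate $\hat\alpha$ with the largest $\hat{\mathcal U}$.

## 5 THEORETICAL GUARANTEES

Define
$$\psi=\sqrt{\frac{A}{npK^3}}+\frac{A}{npK}+\sqrt{\frac{\log(2L/\eta)}{np}} .$$

**Theorem 1 (Upper bound).** Let Assumptions 1 and 2 hold, and let $np\ge100\log(12/\eta)$. With probability at least $1-\eta$,
$$\mathcal E_a(\hat\alpha)\le8\varepsilon_a\ \text{ for all }a,\qquad \mathcal E(\hat\alpha)\le C\psi.\tag{3}$$
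On the same event, the following statements hold for all $S\subseteq[A]$, with $b_S=\sum_{a\in S}r_a+\min\{8\sum_{a\in S}\varepsilon_a,\ C\psi\}$.

1. *Stability.* $\sum_{a\in S}\sqrt{\mathcal C^a(\hat\alpha)}\le b_S$.
2. *Unfairness.* $\sum_{a\in S}|\gamma_a(\hat\alpha)|\le b_S/\sigma$.
3. *Uniform deployment.* For all $\xi\in[0,1]$, $\ \sum_{a\in S}|\Phi_a(\hat\alpha;\xi)-t_a|\le b_S\sqrt{1+(\xi-1/2)^2/\sigma^2}$.
4. *Utility.* $\mathcal U(\alpha^\star)-\mathcal U(\hat\alpha)\le\sqrt{6\log(16L/\eta)/n}$.

The table compares orders of magnitude, for a fixed dictionary and fixed confidence. In TLC's bounds, $N$ is the number of sampled values of $\xi$, and $\delta_n\asymp p^{-1}\sqrt{\log(2ALN)/n}$. Their constant $C_0$ can be as large as the inverse of the strict feasibility margin.

| | TLC, Theorem 1 | Theorem 1 above |
|---|---|---|
| Excess in category $a$ | $\delta_n+N^{-3/4}$ | $\sqrt{\frac{(t_a+r_a)\log(2AL)}{np}}+\frac{\log(2AL)}{np}$ |
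| Total excess | $A(\delta_n+N^{-3/4})$ | $\psi$ |
| Utility loss | $\sqrt{\frac{\log 2L}n}+C_0(\delta_n\max_ar_a+N^{-3/2})$ | $\sqrt{\frac{\log 2L}n}$ |

The gains in the first and third rows use standard tools. The second row is the main result, and it cannot be improved.

**Theorem 2 (Lower bound).** Let $A,L\ge2$, $n\ge1$ and $p\in(0,1/2]$, and put $K_0=\log(e+A/L)$. Take any discount vector with $m_0$ nonzero entries, such as that of NDCG@$m_0$, and categories of at least $2m_0$ items each. There exist a feature space, a dictionary, targets and budgets with the following property. For every randomized learner that outputs a ranking policy $\hat P$, there is a law $\mathcal D$ with $\mathbb P(G=1)=p$ for which $(\mathcal P)$ is strictly feasible and, with probability at least $c$,
$$\mathcal L(\hat P)\ge c\min\Big\{1,\ \sqrt{\frac{A}{npK_0^3}}+\frac{A}{npK_0}+\sqrt{\frac{\log L}{np}}\Big\}.$$

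For fixed $\eta$ we have $K\asymp K_0$. Solving both bounds for $n$ gives the sample complexity.

**Corollary 1 (Sample complexity).** Fix a sufficiently small $\eta$. For $A,L\ge2$ and $\epsilon\le c$, the worst-case number of users needed to achieve $\mathcal L\le\epsilon$ with probability $1-\eta$ is
$$\Theta\left(\frac1p\Big(\frac{A}{\epsilon^2K_0^3}+\frac A{\epsilon K_0}+\frac{\log L}{\epsilon^2}\Big)\right).$$

For fixed $L,p,\epsilon$, this is of order $A/\log A$. For $L\ge A$, it is $(A+\log L)/(p\epsilon^2)$, and the single SOCP of Section 4.1 is optimal.

TLC also compare the learned mixture with mixtures of population policies that the dictionary approximates. Their comparison carries over, and $C_0$ now multiplies only the training error.

**Corollary 2 (Trained dictionaries).** Let $\bar P_1,\dots,\bar P_L$ be policies with $\max_\ell\mathbb E\|\rho(P_\ell;X)-\rho(\bar P_\ell;X)\|_1\le\delta'$, and let $\bar\alpha$ solve $(\mathcal P)$ for these policies. Suppose that $\mathcal C^a(\bar P^{\alpha^0})\le r_a^2-\epsilon_0$ for all $a$, for some $\alpha^0\in\Delta_L$ and $\epsilon_0>0$. Suppose also that $\kappa:=2\delta'\max_ar_a/(pv_1)\le\epsilon_0$. Then Assumption 2 holds and, on the event of Theorem 1,
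$$\mathcal U(\bar P^{\bar\alpha})-\mathcal U(P^{\hat\alpha})\le\sqrt{\frac{6\log(16L/\eta)}n}+\frac{\delta'}{v_1}+C_0\kappa,\qquad C_0=\frac{\mathcal U(\bar P^{\bar\alpha})-\mathcal U(\bar P^{\alpha^0})}{\epsilon_0}.$$

## 6 CONCLUSION

We obtained the minimax rate for category-aware fair ranking when violations are summed over categories. The size of the dictionary matters in two ways. It contributes the usual $\log L$ term, and it determines how much can be gained over estimating all utilities.

The result is statistical, and we report no experiments. The constants in the screening step are large. The list can contain $A^{O(L)}$ candidates, which is polynomial only for fixed $L$. We do not know whether the optimal rate can be attained in time polynomial in both $A$ and $L$.

## References

- Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J. and Wallach, H. (2018). A reductions approach to fair classification. *ICML*.
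- Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Statist.* arXiv:1702.03760.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Calafiore, G. and Campi, M. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*
- Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.
- Ferreira Pinto Jr., R. and Harms, N. (2025). Testing support size more efficiently than learning histograms. *STOC*. arXiv:2410.18915.
- Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*.
- Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30, 498–527.
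- Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
- Kearns, M., Neel, S., Roth, A. and Wu, Z. S. (2018). Preventing fairness gerrymandering. *ICML*.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*.
- Taturyan, G., Laclau, C. and Clémençon, S. (2026a). Hidden disparities in ranking: category-aware fairness via distributional stability. arXiv:2610.40182.
- Taturyan, G., Laclau, C. and Clémençon, S. (2026b). A comprehensive view of fairness through distributional stability. arXiv:2609.37061.
- Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.
- Woodworth, B., Gunasekar, S., Ohannessian, M. and Srebro, N. (2017). Learning non-discriminatory predictors. *COLT*.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.

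---

# Supplementary Material

## Organization

- Appendix A proves Proposition 1.
- Appendix B proves Theorem 1 and Corollary 2.
- Appendix C proves Theorem 2.

## A Proof for Section 3

The maximum over $S$ is attained at $S=\{a:\sqrt{\mathcal C^a}>r_a\}$. Let $x=\Phi_a(1/2)-t_a$. By (1), $\mathcal C^a=x^2+\sigma^2\gamma_a^2$, which bounds $|\gamma_a|$. The last inequality is Cauchy–Schwarz applied to $\Phi_a(\xi)-t_a=x+\frac{\xi-1/2}{\sigma}\,\sigma\gamma_a$. ∎

## B Proofs for Section 5: upper bounds

### B.1 Auxiliary lemmas

The first lemma collects classical facts about Poisson variables.

**Lemma 1 (Poisson facts).**

(i) If $N\sim\mathrm{Poi}(\lambda)$, then $\sqrt N-\sqrt\lambda$ and $\sqrt\lambda-\sqrt N$ each exceed $x\ge0$ with probability at most $e^{-x^2}$. Hence $\mathbb E\exp\big((\sqrt N-\sqrt\lambda)^2/2\big)\le3$.

(ii) Let $N_g\sim\mathrm{Poi}(\lambda_g)$, $g=0,1$, be independent, and let $q$ be a real bivariate polynomial. Then $\mathbb E\hat q(N)=q(\lambda)$ and
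$$\mathbb E\hat q(N)^2=\mathbb E\big|q(\lambda_0+\sqrt{\lambda_0}\,\zeta_0,\ \lambda_1+\sqrt{\lambda_1}\,\zeta_1)\big|^2,$$
where $\zeta_0,\zeta_1$ are independent standard complex Gaussians with $\mathbb E|\zeta_g|^2=1$.

*Proof.* (i) The Chernoff exponent at level $y$ is $y\log(y/\lambda)-y+\lambda$. It is at least $(\sqrt y-\sqrt\lambda)^2$, because $\log\sqrt{y/\lambda}\ge1-\sqrt{\lambda/y}$. Integrating the tails bounds the expectation by $1+\int_0^\infty e^{-u/2}du=3$.

(ii) In one variable, $(1+x)^N$ is the exponential generating function of the falling factorials. We have $\mathbb E(1+x)^N=e^{\lambda x}$ and
$$\mathbb E(1+x)^N(1+y)^N=e^{\lambda(x+y+xy)}=\mathbb E\,e^{x(\lambda+\sqrt\lambda\zeta)}e^{y(\lambda+\sqrt\lambda\bar\zeta)}.$$
Compare coefficients, then use independence and bilinearity. ∎

The next lemma says that $q_a$ detects violations at resolution $w_a$, and that its growth does not depend on the radius of the constraint. We drop the index $a$.

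**Lemma 2 (The polynomial).** For all $y\in\mathbb R^2$ and $z\in\mathbb C^2$:

(i) if $d(y)\le w$, then $|q(y)|\le w$;

(ii) $q(y)\ge d(y)-2w$;

(iii) $|q(y+z)|\le w\exp\big(6\sqrt{(d(y)+\|z\|_\infty)/w}\big)$.

*Proof.* Translate so that the centre $st\mathbf 1$ is $0$. Since $T_k(2x^2-1)=T_{2k}(x)$, we have $q(y)=wT_{2k}(\|y\|_\Xi/\bar r)$. If $d(y)\le w$, the argument lies in $[0,1]$. This gives (i), and also (ii) in this case. If $d(y)>w$, the inequality $T_{2k}(1+u)\ge1+4k^2u$ for $u\ge0$ gives $q(y)\ge w+4(d(y)-w)\ge d(y)$.

For (iii), recall that the derivatives of $T_k$ are nonnegative combinations of Chebyshev polynomials. So $|T_k^{(j)}(x)|\le T_k^{(j)}(1)$ on $[-1,1]$, and Taylor's formula yields
$$|T_k(x+u)|\le T_k(1+|u|)\qquad(x\in[-1,1],\ u\in\mathbb C).\tag{4}$$
Let $\Psi(z)=\mathbb E_\Xi((1-\xi)z_0+\xi z_1)^2$ be the polynomial extension of $\|\cdot\|_\Xi^2$. Extend the norm itself to $\mathbb C^2$ by putting a modulus inside the square.

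Let $y^\circ$ be the radial projection of $y$ onto the ball of radius $\bar r$, and put $\varrho=d(y)+\|z\|_\infty$. Then $\|y+z-y^\circ\|_\Xi\le\varrho$, so Cauchy–Schwarz gives $|\Psi(y+z)-\Psi(y^\circ)|\le2\bar r\varrho+\varrho^2$. By (4),
$$|q(y+z)|\le wT_k\big(2(1+\varrho/\bar r)^2-1\big)=wT_{2k}(1+\varrho/\bar r)\le w\exp\big(2k\sqrt{2\varrho/\bar r}\big).$$
The last step uses $\operatorname{arccosh}(1+u)\le\sqrt{2u}$. Since $\bar r\ge w$, we have $k\le2\sqrt{\bar r/w}$, and (iii) follows. ∎

### B.2 Errors of the three steps

For the analysis, extend each half of the sample by infinitely many independent users, so that no step runs out of data. Within a half, the successive users of each group form independent i.i.d. sequences.

Let $E_0$ be the event that each original half contains at least $4s$ users of each group, and that the two Poisson batch sizes of each group sum to at most $4s$. On $E_0$, no added user is read. In each half, each group has expected size at least $np/3\ge8s$. Chernoff's bound and Lemma 1(i) give
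$$\mathbb P(E_0^c)\le4e^{-s}+2e^{-s/3}\le\eta/2,\tag{5}$$
because $s\ge3\log(12/\eta)$.

Write $\chi=\hat\mu-\mu$, viewed as a linear map from $\mathbb R^L$ to $(\mathbb R^2)^A$.

**Lemma 3 (First half).** With probability at least $1-3\eta/8$, the following hold.

(i) $\sup_{\alpha\in\Delta_L}|\hat{\mathcal U}(\alpha)-\mathcal U(\alpha)|\le\sqrt{3\log(16L/\eta)/(2n)}$.

(ii) $\|\chi(x)\|_1\le R\|x\|_1$ for all $x\in\mathbb R^L$.

(iii) $\hat F$ contains every feasible point of $(\mathcal P)$, and $\mathcal E_a\le8\varepsilon_a$ on $\hat F$ for all $a$.

*Proof.* We show that each item fails with probability at most $\eta/8$.

(i) Apply Hoeffding's inequality at the $L$ vertices, with $\lfloor n/2\rfloor\ge n/3$.

(ii) At a vertex, $\hat\mu_{a,g}$ has variance at most $\mu_{a,g}/s$. Since $\sum_a\mu_{a,g}\le1$, we get $\mathbb E\|\chi\|_1\le2\sqrt{A/s}$. Changing one of the $2s$ users changes $\|\chi\|_1$ by at most $2/s$. By McDiarmid's inequality, $\|\chi\|_1>R$ has probability at most $\eta/(8L)$. Take a union bound over the vertices and use linearity.

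(iii) Bernstein's inequality and a union bound give $|\chi_{a,g}|\le\sqrt{2\mu_{a,g}\beta}+\beta$ at all vertices, for all $a,g$. By concavity of the square root, this extends to $\Delta_L$. By (1), $\mu_{a,0}+\mu_{a,1}\le2(t_a+r_a+\mathcal E_a)$. Therefore
$$\|\chi_a\|_\Xi\le\varepsilon_a+2\sqrt{\mathcal E_a\beta}.$$
A feasible point has $\mathcal E_a=0$ for all $a$, so it lies in $\hat F$. On $\hat F$,
$$\mathcal E_a\le2\varepsilon_a+2\sqrt{\mathcal E_a\beta}\le2\varepsilon_a+\mathcal E_a/2+2\beta,$$
which gives $\mathcal E_a\le8\varepsilon_a$. ∎

A net of $\Delta_L$ at the statistical precision would grow with $n$. The list $\mathcal N$ does not. The argument uses the support-constraint property of convex programs (see Calafiore and Campi, 2005).

**Lemma 4 (The list).** Let $D>D_0$. Then $|\mathcal N|\le(3eAD/L)^{3L}\le(3eD^2)^{3H}$. On the event of Lemma 3, some $\alpha'\in\mathcal N$ satisfies
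$$\hat{\mathcal U}(\alpha')\ge\hat{\mathcal U}(\alpha^\star),\qquad \mathcal E(\alpha')\le4R/D.$$

*Proof.* There are at most $(3D)^L$ choices of $\alpha^\circ$ and $(eA/L)^L$ choices of $S$. The number of choices of $z$ is at most $2^{2L}\binom{\lfloor AD\rfloor+2L}{2L}\le(3eAD/L)^{2L}$. This proves the first bound on $|\mathcal N|$. The second holds because $x\log(3eAD/x)$ increases on $[L,H]$.

Choose a net point $\alpha^\circ$ within $1/D$ of $\alpha^\star$. Let $z^\star$ be $\chi(\alpha^\star)/h$, with each coordinate rounded toward zero. Then $\|z^\star\|_1\le R/h=AD$. Define
$$F^\circ=\{\alpha\in\hat F:\|\alpha-\alpha^\circ\|_1\le1/D\},\qquad F_a=\{\alpha:\|\hat\mu_a(\alpha)-hz_a^\star-t_a\mathbf 1\|_\Xi\le r_a+h\}.$$
The compact set $F^\circ\cap\bigcap_{a\in[A]}F_a$ contains $\alpha^\star$. Let $\alpha'$ be its lexicographic maximizer. Then $\hat{\mathcal U}(\alpha')\ge\hat{\mathcal U}(\alpha^\star)$.

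The set $F^+$ of points of $F^\circ$ that are lexicographically strictly better than $\alpha'$ is convex. The finitely many convex sets $F^+\cap F_a$ have empty intersection and lie in an affine space of dimension $L-1$. By Helly's theorem, there is a set $S$ of $L$ indices for which the intersection is already empty. The guess $(\alpha^\circ,S,z^\star_S)$ therefore produces $\alpha'$, so $\alpha'\in\mathcal N$.

Finally, write
$$\mu_a(\alpha')=\big[\hat\mu_a(\alpha')-hz^\star_a\big]+\big[hz_a^\star-\chi_a(\alpha^\star)\big]-\chi_a(\alpha'-\alpha^\star).$$
Since $\alpha'\in F_a$ for every $a$, this gives $\mathcal E_a(\alpha')\le2h+\|\chi_a(\alpha'-\alpha^\star)\|_1$. Summing over $a$ yields $\mathcal E(\alpha')\le2Ah+2R/D=4R/D$. ∎

**Lemma 5 (The test).** Let $D>D_0$ and fix $\alpha$. Outside an event of probability at most $3e^{-H\sqrt D}$, if $\sum_a\|N'_a\|_1\le8s$, then
$$\tfrac12s\mathcal E(\alpha)-5\Gamma\ \le\ \sum_aQ_a\ \le\ Bs\mathcal E(\alpha)+4\Gamma.$$

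*Proof.* Write $d_a^\star=d_a(\lambda_a)=s\mathcal E_a(\alpha)$ and $W_a=\sum_g\big(\sqrt{N'_{a,g}}-\sqrt{\lambda_{a,g}}\big)^2$. Then
$$|d_a(N'_a)-d_a^\star|\le\|N'_a-\lambda_a\|_\infty\le x_a:=2\sqrt{\|N'_a\|_1W_a}+W_a.\tag{6}$$
Call $a$ *bad* if $W_a>K$, and *good* otherwise. Let $\Omega=\sum_{a\text{ bad}}W_a$. By Lemma 1(i), $\mathbb Ee^{W_a/2}\le9$, and so
$$\mathbb Ee^{\Omega/4}\le(1+9e^{-K/4})^A\le\exp(9AD^{-1/4}).$$
By Markov's inequality, $\Omega\le40AD^{-1/4}$ except with probability $\exp(-AD^{-1/4})\le e^{-H\sqrt D}$.

Condition on pilot counts that satisfy this bound and $\sum_a\|N_a'\|_1\le8s$. The polynomials $q_a$ are now fixed, and
$$\sum_aw_a^2\le\Gamma^2/A,\qquad\sum_aw_a\le\Gamma.\tag{7}$$
We treat three kinds of categories.

*Bad categories.* If $d_a(N'_a)>6M_a$, then $|Q_a-d_a^\star|\le x_a$. Otherwise $|Q_a|\le Bw_a$ and $d_a^\star\le6M_a+x_a$. For $D_0$ large, $6M_a\le Bw_a$. So in both cases $|Q_a-d_a^\star|\le x_a+2Bw_a$. There are at most $\Omega$ bad categories, and Cauchy–Schwarz gives
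$$\sum_{a\text{ bad}}|Q_a-d_a^\star|\le2\sqrt{8s\Omega}+\Omega+2B\Gamma\sqrt{\Omega/A}\le C\big(K^{3/2}D^{-1/8}+KD^{-1/4}+D^{-1/40}\big)\Gamma .$$
This is at most $\Gamma$ for $D_0$ large.

*Good categories with $d_a(N'_a)>6M_a$.* Every good category has $x_a\le3M_a$. By (6), $|Q_a-d_a^\star|\le Q_a/2$. Hence $d_a^\star/2\le Q_a\le2d_a^\star\le Bd_a^\star$.

*The remaining good categories.* Here $d_a^\star\le9M_a$ by (6). Also $\sqrt{\lambda_{a,g}}\le\sqrt{N'_{a,g}}+\sqrt K\le M_a\sqrt{2/K}$. Let $|\zeta|^2=|\zeta_0|^2+|\zeta_1|^2$. Lemmas 1(ii) and 2(iii), together with $\sqrt{9+\sqrt2y}\le4+y^2$, give
$$\mathbb E\hat q_a(N_a)^2\le w_a^2\,\mathbb E\exp\Big(0.012K\sqrt{9+|\zeta|\sqrt{2/K}}\Big)\le w_a^2\,e^{0.048K}\,\mathbb Ee^{0.012|\zeta|^2}\le Bw_a^2 .$$
The last step holds for $D_0$ large, since $\mathbb Ee^{0.012|\zeta|^2}=0.988^{-2}$.

Clipping therefore changes the mean by at most $\mathbb E\hat q_a(N_a)^2/(Bw_a)\le w_a$, so $|\mathbb EQ_a-q_a(\lambda_a)|\le w_a$. It follows that
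$$d_a^\star-3w_a\le\mathbb EQ_a\le2w_a+Bd_a^\star.$$
The lower bound is Lemma 2(ii). The upper bound follows from Lemma 2(i) if $d_a^\star\le w_a$, and from $Q_a\le Bw_a$ otherwise.

These $Q_a$ are conditionally independent and lie in $[-Bw_a,Bw_a]$. By Hoeffding's inequality and (7), their sum is within $\Gamma$ of its mean, except with probability $2\exp(-A/(2B^2))\le2e^{-H\sqrt D}$.

Adding the three contributions and using (7) proves the lemma. ∎

### B.3 Proof of Theorem 1

Work on the intersection of $E_0$ and the event of Lemma 3. We show that
$$\hat\alpha\in\hat F,\qquad\hat{\mathcal U}(\hat\alpha)\ge\hat{\mathcal U}(\alpha^\star),\qquad\mathcal E(\hat\alpha)\le C\psi.\tag{8}$$

*Case $D\le D_0$.* By Lemma 3(ii), the left side of (2) is within $R$ of $\mathcal E(\alpha)$ on $\Delta_L$. So $\alpha^\star$ is feasible for the SOCP, and $\mathcal E(\hat\alpha)\le2R$. Since $K\le\log(e+D_0)$, we have $2R\le C\psi$.

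*Case $D>D_0$.* The list depends only on the first half of the sample. Conditionally on that half, Lemma 5 holds for every candidate, except with probability
$$3(3eD^2)^{3H}e^{-H\sqrt D}\le e^{-H}/8\le\eta/8,$$
for $D_0$ large. Its condition on the pilot counts holds on $E_0$.

Since $\log(8L/\eta)\le3H\le A$, we have $R\le4\sqrt{A/s}$. The candidate $\alpha'$ of Lemma 4 then satisfies
$$Bs\mathcal E(\alpha')\le16D^{-9/10}\sqrt{As}\le\Gamma,$$
so it is accepted. Hence $\hat{\mathcal U}(\hat\alpha)\ge\hat{\mathcal U}(\alpha')\ge\hat{\mathcal U}(\alpha^\star)$. Every accepted candidate lies in $\hat F$ and satisfies
$$\mathcal E\le\frac{20\Gamma}s\le C\Big(\sqrt{\frac A{sK^3}}+\frac A{sK}\Big).$$
As $s\asymp np$, this proves (8).

The failure probabilities sum to at most $\eta/2+3\eta/8+\eta/8=\eta$. Now (3) follows from (8) and Lemma 3(iii). Statements 1–3 follow from (3) and Proposition 1. Statement 4 follows from (8) and Lemma 3(i). ∎

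### B.4 Proof of Corollary 2

We use TLC's interpolation argument. Put $\delta''=\delta'/(pv_1)$. Since $V\ge v_1$, for every $\alpha$ we have
$$\|\mu_a(P^\alpha)-\mu_a(\bar P^\alpha)\|_\infty\le\delta'',\qquad|\mathcal U(P^\alpha)-\mathcal U(\bar P^\alpha)|\le\delta'/v_1 .$$
Let $\tilde\alpha=(1-\kappa/\epsilon_0)\bar\alpha+(\kappa/\epsilon_0)\alpha^0$. By convexity, $\mathcal C^a(\bar P^{\tilde\alpha})\le r_a^2-\kappa\le(r_a-\delta'')^2$. Also $\delta''\le r_a$, because $2r_a\delta''\le\epsilon_0\le r_a^2$. By the triangle inequality, $P^{\tilde\alpha}$ is feasible. Thus
$$\mathcal U(\alpha^\star)\ge\mathcal U(P^{\tilde\alpha})\ge\mathcal U(\bar P^{\bar\alpha})-C_0\kappa-\delta'/v_1,$$
and statement 4 of Theorem 1 gives the claim. ∎

## C Proofs for Section 5: the lower bound

### C.1 Auxiliary lemmas

The first lemma combines one-sided priors of the kind used by Juditsky and Nemirovski (2002) with the division by $y$ that Wu and Yang (2016) use to control the mean.

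**Lemma 6 (Priors).** For every $k\ge1$ there are laws $\nu_0$ on $[1,3k^2]$ and $\nu_1$ on $[0,3k^2]$ that share their first $k$ moments, have mean at most $5/2$, and satisfy $\nu_1(\{0\})\ge1/12$.

*Proof.* Let $y_j=2+k^2\sin^2(\pi j/2k)\in[2+j^2,3k^2]$ for $0\le j\le k$. Let $\ell_j$ be the Lagrange basis at these nodes. The sign of $\ell_j(1)$ is $(-1)^j$, which is also the value of $T_k(1-2(y-2)/k^2)$ at $y_j$. Hence
$$\sum_j|\ell_j(1)|=T_k(1+2/k^2)\le\cosh2<4.$$
With $\delta_y$ the point mass at $y$, define
$$\tau=\tau_0\delta_0-\delta_1+\sum_j\frac{\ell_j(1)}{y_j}\delta_{y_j},\qquad\tau_0=1-\sum_j\frac{\ell_j(1)}{y_j}.$$
If $f$ is a polynomial of degree at most $k+1$, interpolating $(f(y)-f(0))/y$ shows that $\int f\,d\tau=0$. The choice $f(y)=\prod_j(y-y_j)$ gives $\tau_0=\prod_j(1-1/y_j)$. Therefore
$$1\ge\tau_0\ge\frac12\cdot\frac23\prod_{j\ge2}(1-j^{-2})=\frac16 .$$
The total variation of $\tau$ is at most $4$, so its positive and negative parts have a common mass in $[1,2]$. They also have equal first moments, whose sum is at most $5$. Normalize the positive part to get $\nu_1$ and the negative part to get $\nu_0$. ∎

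**Lemma 7 (Poisson mixtures).** Let two laws on $[x,x+M]$, with $x\ge0$ and $M>0$, share their first $k$ moments. If $M^2\le k(x+M)/8$, the corresponding Poisson mixtures are within $2^{-k/2}$ in total variation.

*Proof.* This is the standard chi-square computation. Let $\varsigma$ be the difference of the two laws, let $\bar\lambda=x+M$, and let $f_0,f_1$ be the mass functions of the mixtures. We have
$$\sum_i\frac{\mathrm{Poi}_\lambda(i)\mathrm{Poi}_{\lambda'}(i)}{\mathrm{Poi}_{\bar\lambda}(i)}=e^{(\lambda-\bar\lambda)(\lambda'-\bar\lambda)/\bar\lambda}.$$
Also $|\int(\lambda-\bar\lambda)^jd\varsigma|\le M^j$, because the integrand has constant sign. By Cauchy–Schwarz,
$$\|f_0-f_1\|_1^2\le\sum_i\frac{(f_0(i)-f_1(i))^2}{\mathrm{Poi}_{\bar\lambda}(i)}=\sum_{j>k}\frac{\big(\int(\lambda-\bar\lambda)^jd\varsigma\big)^2}{\bar\lambda^j\,j!}\le\sum_{j>k}\Big(\frac e8\Big)^j\le2^{-k}.\qquad∎$$

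**Lemma 8 (Floors).** Let $\phi(y)=(\mathbb E_\Xi(1-\xi y)^2)^{1/2}$. Set $t_a=1$ and $r_a=\phi(y_*)$, with $y_*\in(0,1)$. If $\mu_{a,0}=0$, then $\mathcal E_a\ge(y_*-\mu_{a,1})_+/6$, and the constraint holds strictly when $\mu_{a,1}>y_*$.

*Proof.* We have $\sqrt{\mathcal C^a}=\phi(\mu_{a,1})$. On $[0,1]$,
$$-\phi'(y)=\mathbb E_\Xi[\xi(1-\xi y)]/\phi(y)\ge\mathbb E_\Xi[\xi(1-\xi)]=1/4-\sigma^2\ge1/6.\qquad∎$$

We call such a constraint a *floor* at $y_*$. Categories without a floor get $t_a=1/2$ and $r_a=1$, which every policy satisfies strictly.

We use two families of instances. In both, every user has at least $m_0$ relevant items, so $V=1$. A policy *shows* a set of items if it fills the first $m_0$ positions from that set. Users of group 0 have $X=0$, and their relevant items are exactly $\mathcal I_A$. Hence $\mu_{a,0}=0$ for $a<A$ under every policy. Dictionaries are padded to size $L$ by repetition.

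### C.2 The term in $\log L$

Let $d=\lfloor\log_2L\rfloor$, $\epsilon=\frac18\min\{1,\sqrt{d/(np)}\}$ and $\omega\in\{+,-\}^d$. Choose disjoint sets $I_+,I_-\subseteq\mathcal I_1$ of size $m_0$. In group 1, $X$ is uniform on $[d]$. The relevant set is $I_{\omega_X}$ with probability $(1+\epsilon)/2$, and $I_{-\omega_X}$ otherwise.

The dictionary has one policy for each sign vector $\omega'$. It shows $I_{\omega'_x}$ at $x\in[d]$ and $\mathcal I_A$ at $0$. Category 1 has a floor at $1/2+7\epsilon/16$. The policy with $\omega'=\omega$ has $\mu_{1,1}=(1+\epsilon)/2$, so it is strictly feasible.

Given any policy, let $\hat\omega_x$ indicate which of $I_+,I_-$ receives more exposure at $x$, with ties broken arbitrarily. Let $f$ be the fraction of coordinates on which $\hat\omega$ and $\omega$ differ. Then $\mu_{1,1}\le1/2+\epsilon(1-f)/2$, so Lemma 8 gives $\mathcal E\ge\epsilon(f-1/8)_+/12$.

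Changing one sign of $\omega$ changes the law of the sample by at most $4np\epsilon^2/d\le1/16$ in Kullback–Leibler divergence. By Pinsker's inequality, this is at most $1/4$ in total variation. Under uniform $\omega$, each sign is therefore guessed wrongly with probability at least $3/8$. So $\mathbb Ef\ge3/8$ and $\mathbb P(f\ge1/4)\ge1/8$. For some $\omega$,
$$\mathbb P(\mathcal L\ge\epsilon/96)\ge1/8.\tag{9}$$

### C.3 The terms in $A$

If $np<1$, (9) already proves Theorem 2. Assume that $np\ge1$.

**Parameters.** Let $J=\min(L,A)-1$, $b=\lfloor(A-1)/J\rfloor$ and $A'=Jb\ge A/4$. Split $[A']$ into $J$ blocks of size $b$. The symbols $s$ and $h$ are redefined for this subsection. With $c_0=10^{-7}$, set
$$s=\frac{12np}{c_0},\qquad\theta_0=\frac{c_0}{A'},\qquad k=\lceil2\log_2(100b)\rceil,\qquad h=\min\Big\{\theta_0,\ \frac{\max\{\sqrt{ks\theta_0/8},\,k/8\}}{3k^2s}\Big\}.$$
Since $b\le\max\{1,2A/L\}$, we have $k\le CK_0$. Hence
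$$A'h\ge c\min\Big\{1,\sqrt{\frac A{npK_0^3}}+\frac A{npK_0}\Big\}.\tag{10}$$

**The prior.** Independently for each block $j$, draw $\omega_j\sim\mathrm{Bernoulli}(10^{-4})$. Then draw the variables $u_a$ of that block from $\nu_{\omega_j}^{\otimes b}$, conditioned on their sum being at most $500b$. By Markov's inequality, this conditioning changes their law by at most $0.005$ in total variation. Put
$$\theta_a=\theta_0+hu_a,\qquad\Sigma=1+\sum_{a=1}^{A'}\theta_a,\qquad\Sigma_0=1+c_0.$$
Then $\Sigma_0\le\Sigma\le\Sigma_0+500A'h\le2$.

**The instance.** With probability $1/\Sigma$, a user of group 1 has $X=0$ and finds all items relevant. With probability $\theta_a/\Sigma$, the user has $X=a\in[A']$ and finds exactly $\mathcal I_a$ relevant. Each category $a\le A'$ has a floor at $y_*=(\theta_0+h)/\Sigma_0$.

All dictionary policies show $\mathcal I_a$ at $X=a$. At $X=0$, one policy shows $\mathcal I_A$. For each block, another policy shows a uniformly random category of that block. This uses $J+1\le L$ policies.

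For an arbitrary policy, let $\pi_a$ be the exposure of category $a$ at $X=0$. Then, for $a\le A'$,
$$\mu_{a,1}\le\frac{\theta_a+\pi_a}\Sigma,\qquad\mathcal U\le1-(1-p)\sum_{a\le A'}\pi_a,\tag{11}$$
with equality for mixtures of the dictionary.

**A strictly feasible mixture.** Take $\pi_a=h(\omega_j+10^{-4})$ on block $j$. These weights sum to at most $2c_0$, so they define a mixture. Since $u_a\ge1$ when $\omega_j=0$, we have $\theta_a+\pi_a\ge\theta_0+h+10^{-4}h$. On the other hand,
$$\Sigma y_*<\theta_0+h+2\theta_0\cdot500A'h=\theta_0+h+10^{-4}h.$$
So this mixture is strictly feasible.

**Two consequences of a small loss.** For an arbitrary policy, put $\Lambda=\mathcal L/(A'h)$. Let $\Pi_j$ be the sum of $\pi_a$ over block $j$, and let $I_j=\mathbb 1\{\Pi_j\ge bh/48\}$. Let $f_j$ be the fraction of categories in block $j$ with $u_a=0$.

Comparing the utility in (11) with that of the feasible mixture, and using $1-p\ge1/2$, we get
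$$\frac1J\sum_jI_j\le48\Big(2\Lambda+\frac1J\sum_j\omega_j+10^{-4}\Big).\tag{12}$$
If $u_a=0$, then $y_*-\mu_{a,1}\ge(h-\pi_a)/\Sigma$. Lemma 8 then gives $\mathcal E\ge\frac1{12}\sum_j(f_jbh-\Pi_j)_+$, and so
$$\frac1J\sum_j(1-I_j)\Big(f_j-\frac1{48}\Big)_+\le12\Lambda.\tag{13}$$

**Reduction to Poisson counts.** Given the instance, draw independent counts $N_0\sim\mathrm{Poi}(s)$ and $N_a\sim\mathrm{Poi}(s\theta_a)$. List $N_x$ users of group 1 with feature $x$, for each $x$, in uniformly random order. The result has the law of an initial segment, of independent Poisson length, of an i.i.d. sequence from group 1.

Draw $n$ group labels. Fill the group 1 positions from this list, and the others with the known user of group 0. Run the learner on this sample, and return a fixed policy if the list is too short. By the inequalities of Markov and Chebyshev, the list is too short with probability at most
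$$\mathbb P(\mathrm{Bin}(n,p)>s/2)+\mathbb P(N_0<s/2)\le\frac{2np+4}{s}\le\frac{c_0}2.$$
So the simulated output can be coupled with the true output so that they differ with probability at most $c_0/2$.

**The blocks hide their types.** Apply Lemma 7 with $x=s\theta_0$ and $M=3k^2sh$. Its hypothesis holds by the choice of $h$. The laws of the counts in block $j$ under $\omega_j=0$ and $\omega_j=1$ are thus within $b2^{-k/2}+2(0.005)\le0.02$ in total variation. All other inputs of the simulation are independent of that block. Therefore
$$\mathbb P(I_j=1\mid\omega_j=1)\le\mathbb P(I_j=1)+0.02.\tag{14}$$

Suppose that $\mathbb P(\Lambda>c_0)\le c_0$ in the simulation. The left sides of (12) and (13) lie in $[0,1]$. So the left side of (12) has mean at most $48(2c_0+2\cdot10^{-4})+c_0\le0.01$, and that of (13) has mean at most $13c_0$.

However, $(1-I_j)(f_j-1/48)_+\ge\omega_j(f_j-1/48-I_j)$, and $\mathbb E[f_j\mid\omega_j=1]\ge1/12-0.005$. With (14), the left side of (13) has mean at least
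$$10^{-4}\Big(\frac1{12}-0.005-\frac1{48}-0.01-0.02\Big)=2.75\cdot10^{-6}>13c_0,$$
a contradiction. By the coupling, some instance in the support of the prior satisfies
$$\mathbb P(\mathcal L>c_0A'h)\ge c_0/2.\tag{15}$$

### C.4 Proof of Theorem 2

In each family, the dictionary, the targets and the budgets do not depend on the unknown law, and every instance is strictly feasible. Choose the family whose loss threshold, in (9) or (15), is larger. By (10) and the definition of $\epsilon$ in Appendix C.2, this threshold is at least a constant multiple of the rate in Theorem 2. ∎
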